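\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\mA{\mathcal{A}}
\def\mC{\mathcal{C}}
\def\mE{\mathcal{E}}
\def\mF{\mathcal{F}}
\def\mG{\mathcal{G}}
\def\mI{\mathcal{I}}
\def\mN{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Logarithmic Limits on Adaptive Sequential Inference\\ for Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a lower bound on the error of ASUGS, the single-pass algorithm of Tsiligkaridis and Forsythe for Dirichlet process mixtures of Gaussians, run with sampled labels and without pruning or merging. Take any sub-Gaussian data density on $\RR^d$, for example a finite Gaussian mixture, and any normal-Wishart prior with more than $d+1$ degrees of freedom. Then almost surely, for every $\epsilon>0$, the $L^1$ error of the predictive density exceeds $(\log n)^{-1-\epsilon}$ for infinitely many sample sizes $n$. No polynomial rate is therefore possible, even when the model is correct. The same bound holds for the known-covariance version of the algorithm on location mixtures with bounded means. For that version the exponent is optimal: on univariate Gaussian data, the error is almost surely asymptotic to $1/(\sqrt{2\pi e}\,\log n)$, whatever the hyperparameters.
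\end{abstract}

\section{Introduction} \label{sec:intro}
A Dirichlet process mixture model (DPMM) lets the number of classes grow with the data, and its posterior learns finite mixtures quickly. The posterior does create surplus classes \cite{Miller:2013}, but they carry little weight. For location mixtures on a compact parameter space, Ascolani \cite{Ascolani:2026} recently showed that the surplus weight and the Wasserstein error of the mixing measure are at most $n^{-1/2+\epsilon}$ with posterior probability tending to one.

Computing the posterior by Markov chain methods \cite{Neal:2000} takes many sweeps through the data. Sequential methods \cite{Liu:1996,Wang:2011,Lin:2013} instead allocate each observation on arrival. The ASUGS algorithm (adaptive sequential updating and greedy search) of Tsiligkaridis and Forsythe \cite{TF:2015} sets the concentration parameter to $k_n/(\lambda+\log n)$, where $k_n$ is the current number of classes. They bound $k_n$ under two hypotheses, one of which is a bound on the Kullback--Leibler divergence between the data density $p$ and the predictive density $\tilde L_n$. They also argue that $\tilde L_n\to p$ if the classes are correctly identified, since the updates then compute sample means and covariances. Sample means converge at rate $n^{-1/2}$, so one might hope to strengthen this to a polynomial rate for the algorithm itself.

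Rates are known for some related procedures. Newton's recursive estimator has polynomial upper bounds when its step sizes are suitably larger than $1/n$ \cite{Martin:2009}. EM with a fixed surplus of components can converge sublinearly in the number $T$ of iterations \cite{Dwivedi:2020}. For overparameterized gradient EM with known covariance, the divergence is $O(T^{-1/2})$ on a single Gaussian \cite{Xu:2024}. With near-optimal weight updates and random initialization it is $O(T^{-2})$ on well-separated mixtures \cite{Zhou:2025}. None of these procedures creates classes as it runs, and we know of no earlier rate, upper or lower, for the predictive density of ASUGS.

In this paper, we show that Algorithm 1 of \cite{TF:2015}, which samples its labels and neither prunes nor merges, converges at best logarithmically. For every sub-Gaussian $p$ and every normal-Wishart prior with more than $d+1$ degrees of freedom, the error is almost surely not $O((\log n)^{-1-\epsilon})$. We make no assumption on the trajectory of the algorithm. The proof uses the adaptive rule in an essential way: the feedback from $k_n$ to the concentration parameter limits how badly the tails can be fitted. We prove the same bound under known covariance for location mixtures with bounded means. On univariate Gaussian data we prove that this version is consistent and find its exact error, which is of order $1/\log n$.

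Section \ref{sec:framework} defines the algorithm and embeds it in continuous time. Section \ref{sec:lower} gives the lower bound and Section \ref{sec:exact} the exact rate. We conclude in Section \ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Sequential Inference Framework} \label{sec:framework}
Let $y_1,y_2,\dots$ be independent with density $p$ on $\RR^d$. Fix $\lambda>0$, $c_0>0$ and $\mu_0\in\RR^d$. A class with $m$ members carries a parameter $\theta$ and a conditional likelihood $L_{m,\theta}$, which is the conjugate posterior predictive density given its members. Put $r=(c_0+m)/(c_0+m+1)$. We consider two models.

\emph{Model U (unknown covariance)} is that of \cite{TF:2015}. The prior is normal-Wishart, with a positive definite matrix $\Sigma_0$ and $\nu_0>d-1$ degrees of freedom ($\nu_0=2\delta_0$ there). With $\theta=(\mu,\Sigma)$ and $\nu=\nu_0+m$,
\begin{equation} \label{eq:L}
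L_{m,\theta}(y)=\frac{\Gamma(\frac{\nu+1}{2})}{\Gamma(\frac{\nu+1-d}{2})}\Big(\frac{r}{\pi\nu}\Big)^{d/2}
\frac{\det(\Sigma)^{-1/2}}{\big(1+\frac r\nu (y-\mu)^T\Sigma^{-1}(y-\mu)\big)^{(\nu+1)/2}} .
\end{equation}
When $y$ joins the class, its parameter becomes
\begin{equation} \label{eq:update}
\mu^+=\mu+(1-r)(y-\mu),\qquad \Sigma^+=\frac{\nu\Sigma+r(y-\mu)(y-\mu)^T}{\nu+1}.
\end{equation}
In \emph{Model K (known covariance, normalized to $I$)}, $\theta=\mu$ is updated as in (\ref{eq:update}), and $L_{m,\theta}$ is the Gaussian density $\mN(\cdot|\mu,r^{-1}I)$ with covariance $r^{-1}I$. In both models an empty class has the prior parameter, and we denote its likelihood by $L_0$.

The first observation opens the first class. After $n$ observations there are $k_n$ classes, with sizes $m_h$ and likelihoods $L_h=L_{m_h,\theta_h}$. Define
\begin{equation*}
\alpha_n=\frac{k_n}{\lambda+\log n},\qquad
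\tilde L_n=\sum_{h=1}^{k_n}\frac{m_h}{n}L_h,\qquad
Q_n=\tilde L_n+\frac{\alpha_n}{n}L_0,\qquad g_n=\frac{p}{Q_n}.
\end{equation*}
The next observation $y$ joins class $h$ with probability $m_hL_h(y)/(nQ_n(y))$, and otherwise opens a new class. We write $e_n=\|\tilde L_n-p\|_1$ and $\bar e_n=\|Q_n-p\|_1$.

The letters $c,C$ denote positive constants that may change from line to line. Compact sets of parameters contain only positive definite $\Sigma$. On such a set, $L_{m,\theta}(\mu)$ lies between two positive constants for all $m$. Since $\log(1+u)\le u$, in Model U we have on such a set
\begin{equation} \label{eq:Llower}
L_{m,\theta}(y)\ge c\exp\Big(-\frac{\nu+1}{2\nu}(y-\mu)^T\Sigma^{-1}(y-\mu)\Big).
\end{equation}

\subsection{Continuous-Time Embedding}
As in the embedding of urn schemes by Athreya and Karlin \cite{Athreya:1968}, let observation $n+1$ arrive after an independent exponential holding time $T_n$ of mean $1/n$. The number $n(t)$ of observations at time $t$ is a Yule process, so $\log n(t)=t+O(1)$ almost surely. A time subscript refers to the state at that time, and $\mF_t$ is the history. Class $h$ receives points, and new classes are opened, with the respective intensities
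\begin{equation} \label{eq:intensity}
m_hL_h(y)\,g_t(y)\,dy\,dt\qquad\text{and}\qquad \alpha_tL_0(y)\,g_t(y)\,dy\,dt .
\end{equation}

\begin{lem} \label{lem:yule}
In both models, almost surely,
\begin{equation*}
\log k_t=\int_0^t\frac{\int g_uL_0\,dy}{\lambda+\log n(u)}\,du+O(1).
\end{equation*}
\end{lem}
\begin{proof}
By (\ref{eq:intensity}) and the definition of $\alpha_t$, the integral is the compensator of $\sum_{j<k_t}1/j$. The difference is a martingale with quadratic variation at most $\sum_j j^{-2}$, so it converges.
\end{proof}

\section{Lower Bound on the Predictive Error} \label{sec:lower}

\begin{thm} \label{thm:lower}
Assume one of the following.
\begin{enumerate}
\item[(U)] Model U is used, $\nu_0>d+1$, and $\int e^{a|y|^2}p(y)\,dy<\infty$ for some $a>0$.
\item[(K)] Model K is used, and $p=\int\mN(\cdot|\mu,I)\,dG^*(\mu)$ with $G^*$ compactly supported.
\end{enumerate}
Then almost surely, for every $\epsilon>0$,
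\begin{equation} \label{eq:series}
\sum_{n\ge2}\frac{(\log n)^{\epsilon}}{n}\,\|\tilde L_n-p\|_1=\infty .
\end{equation}
\end{thm}

The condition $\nu_0>d+1$ says that the prior mean of the covariance is finite.

The idea can be read from (\ref{eq:intensity}). If $g_t$ were equal to $1$, each new class would settle at a draw from the prior and keep a positive share of the data. Some of these classes would be too wide to fit under $p$. Only the error $g_t-1$ can correct them, so this error should not be integrable in $t$. The difficulty is that a small $L^1$ error does not control $g_t$ in the tails, to which wide classes and young classes are both exposed. We therefore proceed in stages, using each class that survives to protect a slightly wider one.

Fix $\epsilon\in(0,1/2]$ and define the events
\begin{align*}
\mA&=\Big\{\sum\nolimits_n(\log n)^{2\epsilon}e_n/n<\infty\Big\},\\
\mE(\sigma^2)&=\big\{\text{for some $c>0$, }Q_t(y)\ge c\,e^{-|y|^2/(2\sigma^2)}\text{ for all $y$ and all large $t$}\big\}.
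\end{align*}

\begin{lem} \label{lem:start}
Under (U) or (K), the following hold almost surely on $\mA$.
\begin{enumerate}
\item[(a)] $\int_0^\infty t^\epsilon\bar e_t\,dt<\infty$.
\item[(b)] There are a random $c>0$ and a random compact set such that, for each large $n$, some class has at least $cn$ members and has its parameter in that set.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix A. \end{proof}

\begin{lem} \label{lem:widen}
Under (U), for each $\sigma>0$, the event $\mE((1+\epsilon/200)\sigma^2)$ holds almost surely on $\mA\cap\mE(\sigma^2)$.
\end{lem}
\begin{proof} See Appendices B and C. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to show that $\PP(\mA)=0$ for each $\epsilon\in(0,1/2]$. Assume (U). On $\mA$, Lemma \ref{lem:start}(b) and (\ref{eq:Llower}) give $\mE(1/j)$ for some integer $j$. Countably many applications of Lemma \ref{lem:widen} then give $\mE(\sigma^2)$ for every $\sigma$. By Lemma \ref{lem:start}(a), $Q_t\to p$ in $L^1$ along a sequence of times. Hence $p\ge c_\sigma e^{-|y|^2/(2\sigma^2)}$ almost everywhere, with $c_\sigma>0$, for every $\sigma$. This contradicts (U) once $2a\sigma^2\ge1$. Case (K) is proved in Appendix D.
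\end{proof}

The theorem also limits parameter estimation. If $p$ is a mixture of $K$ Gaussians with weights $\pi_j>0$ and parameters $\theta_j^*$, let
\begin{equation*}
\Delta_n=\min_{h_1,\dots,h_K\ \mathrm{distinct}}\ \sum_{j=1}^K\Big(\Big|\frac{m_{h_j}}n-\pi_j\Big|+|\theta_{h_j}-\theta_j^*|\Big),
\end{equation*}
with $\Delta_n=\infty$ if $k_n<K$.

\begin{cor} \label{cor:rates}
Under (U) or (K), the following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(i)] $\limsup_n(\log n)^{1+\epsilon}e_n=\infty$ almost surely, and $\limsup_n(\log n)^{1+\epsilon}\,\EE e_n=\infty$.
\item[(ii)] Almost surely, $\sum_{i\le n}D(p\parallel\tilde L_i)\ge n/(\log n)^{2+\epsilon}$ for infinitely many $n$, where $D$ is the Kullback--Leibler divergence.
\item[(iii)] If $p$ is a finite mixture of the Gaussians of the model, then $\limsup_n(\log n)^{1+\epsilon}\Delta_n=\infty$ almost surely.
\end{enumerate}
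\end{cor}
\begin{proof}
If (i) failed, the series (\ref{eq:series}) with exponent $\epsilon/2$ would converge with positive probability. Where (ii) fails, the Pinsker and Cauchy--Schwarz inequalities give $\sum_{i\le n}e_i=O(n(\log n)^{-1-\epsilon/2})$. Summing over dyadic blocks, the series with exponent $\epsilon/4$ then converges. For (iii), note that on compact sets $L_{m,\theta}$ is within $O(1/m)$ in $L^1$ of the Gaussian with parameter $\theta$, which is Lipschitz in $\theta$. The unmatched classes have total weight at most $\Delta_n$. Thus $e_n\le C(\Delta_n+1/n)$, and (i) applies.
\end{proof}

Part (ii) separates the algorithm from the posterior that it approximates. Let $p$ be a finite Gaussian mixture. A Dirichlet process with fixed concentration and the same base measure gives probability at least $n^{-C}$ to the event that its first $K$ atoms and weights are within $1/n$ of the true ones. On this event the divergence from $p$ is $O(1/n)$. By Barron's bound \cite{Barron:1999}, the expected cumulative divergence of the exact Bayes predictive density is therefore $O(\log n)$.

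\section{Exact Asymptotics under Known Covariance} \label{sec:exact}
The next result shows that the exponent $1$ in Corollary \ref{cor:rates}(i) cannot be lowered in the almost sure statement for case (K).

\begin{thm} \label{thm:exact}
Consider Model K with $d=1$ and $p=\mN(\cdot|0,1)$. For all $\lambda>0$, $c_0>0$ and $\mu_0\in\RR$, almost surely,
\begin{equation*}
(\log n)\big(\tilde L_n(y)-p(y)\big)\longrightarrow\tfrac14(y^2-1)p(y)\quad\text{in }L^1(\RR).
\end{equation*}
Moreover, almost surely,
\begin{equation*}
(\log n)\,\|\tilde L_n-p\|_1\to\frac1{\sqrt{2\pi e}},\qquad
(\log n)^2D(p\parallel\tilde L_n)\to\frac1{16},\qquad
(\log n)\sum_h\frac{m_h}n\mu_h^2\to\frac12 .
\end{equation*}
\end{thm}
\begin{proof} See Appendices E and F. \end{proof}

Asymptotically, halving the error requires squaring the sample size.

\subsection{Discussion}
The constant has a simple heuristic explanation. Steps of size $1/n$ add up to $\log n$, so $n$ observations do about as much as $\log n$ iterations of EM. For two equal classes at $\pm\mu$, the population EM map is $\mu\mapsto\mu-\mu^3+O(\mu^5)$, which is the slow case studied in \cite{Dwivedi:2020}. The equation $\dot\mu=-\mu^3$ gives $\mu^2\sim1/(2t)$. Theorem \ref{thm:exact} shows that the same constant holds with unboundedly many classes and random weights, on almost every sample path.

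The scope of the results is as follows. Theorem \ref{thm:lower} bounds the error at infinitely many sample sizes, not at each one. In Model U we prove no upper bound, and the true rate may be slower. We do not treat $\nu_0\le d+1$, maximum a posteriori labels, or the prune-and-merge variant. The convergence argument in Section 5 of \cite{TF:2015} assumes that pruning and merging are included, so our results do not contradict it. They show that, under (U) or (K), a polynomial rate requires a change to the algorithm.

\section{Conclusion} \label{sec:conclusion}
Under the conditions of Theorem \ref{thm:lower}, ASUGS with sampled labels and no pruning or merging almost surely fails to converge at rate $(\log n)^{-1-\epsilon}$. This holds on every finite Gaussian mixture, although the exact posterior learns such mixtures at a nearly parametric rate. For a univariate Gaussian with known variance, the error is exactly of order $1/\log n$, with a constant that no choice of hyperparameters can improve.

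\appendix

\section{Appendix A}
\begin{proof}[Proof of Lemma \ref{lem:start}]
(a) The function $\alpha_nL_0/(nQ_n)$ lies in $[0,1]$, and its integral against $\tilde L_n$ is at most $\alpha_n/n$. The conditional probability that $y_{n+1}$ opens a class is therefore at most $\alpha_n/n+e_n\le1/\log n+e_n$. On $\mA$, Kronecker's lemma gives $\sum_{i\le n}e_i=o(n(\log n)^{-2\epsilon})$. By the Azuma--Hoeffding inequality, $k_n=O(n(\log n)^{-2\epsilon})$. Hence $\bar e_n\le e_n+O((\log n)^{-1-2\epsilon})$, and $\sum_n(\log n)^\epsilon\bar e_n/n<\infty$. The holding times are independent of the data and labels and have means $1/n$, so (a) follows.

(b) Fix $N$. For $n\ge N$, let $W_n$ be the fraction of the first $n$ observations that lie in classes $1,\dots,k_N$, so that $W_N=1$. The function $q=\sum_{h\le k_N}m_hL_h/(nQ_n)$ lies in $[0,1]$ and satisfies $\int qQ_n=W_n$. The conditional mean of $W_{n+1}-W_n$ is thus $\int q\,(p-Q_n)/(n+1)$, which is at most $\bar e_n/n$ in absolute value. By Doob's inequality, the martingale part of $W$ ever exceeds $1/4$ in absolute value with probability at most $16/N$. Apply the Borel--Cantelli lemma along $N=2^j$. Almost surely on $\mA$, some $N$ has $W_n\ge1/2$ for all $n\ge N$. At each such $n$, some class has $m\ge cn$ members, with $c=1/(2k_N)$.

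The empirical second moment of such a class is at most $(cn)^{-1}\sum_{i\le n}|y_i|^2$, so its parameter is bounded. In Model U we must also bound $\Sigma$ below. Since $p$ is a density, there is $\delta>0$ such that every slab of width $2\delta$ has probability less than $c/4$. By the uniform law of large numbers for slabs, for large $n$ every such slab misses at least half of the class. The sample covariance $S$ of the class then satisfies $S\succeq\delta^2I/2$, and (\ref{eq:update}) gives $\nu\Sigma\succeq mS$.
\end{proof}

\section{Appendix B}
We first show that a large class survives if it sees little error. For a given class, with current size $m$ and parameter $\theta$, put
\begin{equation*}
\beta_t=\int|g_t-1|\,L_{m,\theta}\,(1+|y|^4)\,dy .
\end{equation*}

\begin{lem} \label{lem:persist}
In either model, let $U,U'$ be relatively compact open sets of parameters with $\overline U\subset U'$. There is $\iota>0$ with the following property. Let $s\le\tau$ be stopping times, and suppose that at time $s$ a class has size $m^*\ge1/\iota$ and parameter in $U$. Let $\tau'$ be the first time $t\ge s$ at which $\theta\notin U'$ or $m<\frac12m^*e^{t-s}$. If $\int_s^{\tau\wedge\tau'}\beta_t\,dt\le\iota$ almost surely, then $\PP(\tau'<\tau\mid\mF_s)\le1/2$.
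\end{lem}
\begin{proof}
Before $\tau'$, a point $y$ changes $\theta$ by $O((1+|y|^2)/m)$, and $L_{m,\theta}$ has bounded fourth moments. Under $L_{m,\theta}$ the mean change of $\mu$ is zero. In Model U the covariance of $L_{m,\theta}$ is $\nu\Sigma/(r(\nu-d-1))$, so the mean change of $\Sigma$ is $O(m^{-2})$. By (\ref{eq:intensity}), both $\theta$ and $\log m-t$ have drift $O(\beta_t+1/m)$, and their predictable quadratic variations grow at rate $O((1+\beta_t)/m)$. Since $\int_s^{\tau'}dt/m\le2/m^*$, all of these integrate to $O(\iota)$ up to $\tau\wedge\tau'$. The event $\tau'<\tau$ requires one of the two processes to move by a fixed amount. Doob's inequality gives the claim.
\end{proof}

We repeatedly use L\'evy's zero--one law in the following form: an event $H\in\mF_\infty$ holds almost surely on $\{\limsup_t\PP(H|\mF_t)>0\}$. Combining it with repeated chances of success is a familiar device in nonconvergence results for stochastic approximation \cite{Pemantle:1990}.

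\section{Appendix C}
\begin{proof}[Proof of Lemma \ref{lem:widen}]
Put $\eta=\epsilon/100$ and, with the operator norm,
\begin{align*}
U&=\{|\mu|<\tfrac12,\ \|\Sigma/\sigma^2-(1+3\eta)I\|<\eta\},\\
U'&=\{|\mu|<1,\ \|\Sigma/\sigma^2-(1+3\eta)I\|<2\eta\}.
\end{align*}
We will find a class that stays in $U'$ and keeps a positive share of the data.

\medskip\noindent\emph{Step 1: a bound on the error in the tails.} For $t\ge3$ define
\begin{equation*}
Z_t=\{|y|^2\le\epsilon\sigma^2\log t\},\qquad R_t=\int_{Z_t^c}g_tL_0\,dy,\qquad X_t=\int_3^t\frac{R_u\,du}{\lambda+\log n(u)} .
\end{equation*}
Whenever $Q_t\ge c\,e^{-|y|^2/(2\sigma^2)}$,
\begin{equation} \label{eq:bulk}
\int_{Z_t}|g_t-1|\,dy\le c^{-1}t^{\epsilon/2}\,\bar e_t .
\end{equation}
Also $L_0(y)\asymp(1+|y|)^{-\nu_0-1}$. Thus, on $\mA\cap\mE(\sigma^2)$,
\begin{equation*}
\int g_tL_0\,dy=1+R_t+O\big(t^{\epsilon/2}\bar e_t+(\log t)^{-(\nu_0+1-d)/2}\big).
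\end{equation*}
The error term is integrable against $dt/t$, by Lemma \ref{lem:start}(a) and $\nu_0>d+1$. Lemma \ref{lem:yule} gives $\log k_t=\log t+X_t+O(1)$. Hence $\alpha_t\asymp e^{X_t}$. Since $k_t\le n(t)$, we also have $X_t\le t$ for large $t$.

For an integer $M\ge3$, let $\tau$ be the first time $t\ge M$ at which one of the following fails:
\begin{equation} \label{eq:local}
\begin{gathered}
Q_t\ge M^{-1}e^{-|y|^2/(2\sigma^2)}\ \text{ on }\RR^d,\qquad \int_M^tu^\epsilon\bar e_u\,du\le1,\\
\lambda+\log n(t)\le2t,\qquad X_t\le t,\qquad\alpha_t\ge e^{X_t}/M .
\end{gathered}
\end{equation}
Almost surely on $\mA\cap\mE(\sigma^2)$, some $M$ has $\tau=\infty$. Fix $M$. From now on, constants and $o(1)$ terms are deterministic.

\medskip\noindent\emph{Step 2: young classes.} Call a class \emph{free} if it receives points with intensity $mL_{m,\theta}$. Its size is a Yule process. Its later points are conditionally independent Gaussians, whose parameter is drawn from the posterior given its first point.

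Let $B$ be the unit ball. There are a compact set $\mC$, an integer $m_1$ and $p_0>0$ such that, for every first point in $B$, a free class has probability at least $p_0$ of staying in $\mC$ forever and lying in $U$ from size $m_1$ on. Indeed, the posterior density is bounded below on $U$, uniformly in the first point. Given a Gaussian parameter in $U$, the class parameter almost surely converges to it uniformly over first points in $B$, and at each size it is a continuous function of the first point.

For large $t$ we claim that
\begin{equation} \label{eq:young}
mL_{m,\theta}(y)\le C(\log t)^{-1/2}L_0(y)\qquad(\theta\in\mC,\ 1\le m\le2\log^3t,\ y\notin Z_t).
\end{equation}
By (\ref{eq:L}), $L_{m,\theta}(y)\le C(1+c|y|^2/m)^{-(m+\nu_0+1)/2}$ in this range, so
\begin{equation*}
mL_{m,\theta}/L_0\le Cm^{(\nu_0+3)/2}\big(1+c(\log t)/m\big)^{-m/2}.
\end{equation*}
The last factor decreases in $m$. Fix an integer $m_2\ge3\nu_0+10$. Bounding that factor by its value at $m=1$ when $m\le m_2$, and by its value at $m_2$ otherwise, proves (\ref{eq:young}).

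\medskip\noindent\emph{Step 3: one time window.} Let $t_1=M$, $t_{i+1}=t_i+(\log t_i)^{1/8}$ and $m_i^*=\lceil\log^3t_i\rceil$. A \emph{seed} in window $i$ is a class that, at some time in $[t_i,t_{i+1}]$, has size $m_i^*$ and parameter in $U$. Let $\zeta_i$ be the earliest of $t_{i+1}$, $\tau$, and the time at which $\log(1+X)$ has grown by $(\log t_i)^{1/4}/t_i$ since $t_i$. Let $S_i$ be the event that window $i$ has a seed or that $\zeta_i<t_{i+1}$. We show that, for large $i$,
\begin{equation} \label{eq:window}
\PP(S_i\mid\mF_{t_i})\ge p_0^2/16 .
\end{equation}
Condition on $\mF_{t_i}$. We may assume $\tau>t_i$.

Put $N=\lceil e^{X_{t_i}}\rceil$. The \emph{candidates} are the first $N$ classes opened after $t_i$ by a point of $B$. A candidate is \emph{hit} if it receives a point outside $Z_t$. We follow it until it is hit, leaves $\mC$, reaches size $m_i^*$, or time $\zeta_i$ arrives, and we ignore later hits. Let $\Lambda_j$ be the integrated intensity of hits on candidate $j$ while it is followed. By (\ref{eq:young}) and (\ref{eq:local}), for large $i$,
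\begin{equation*}
\Lambda_j\le C(\log t_i)^{-1/2}\int_{t_i}^{\zeta_i}R_t\,dt\le C(\log t_i)^{-1/4}(1+X_{t_i})\le1+X_{t_i}.
\end{equation*}
Thus $e^{\Lambda_j}\le eN$: the adaptive rule supplies enough candidates to offset the hits.

The variable $Y_j=e^{\Lambda_j}\mathbf 1\{j\text{ is not hit}\}$ is the terminal value of a bounded exponential martingale with mean one. Two of these martingales never jump together, so $\EE[Y_jY_l]=1$ for $j\ne l$. Also $\EE Y_j^2\le eN$. Their average $Y$ therefore has $\EE Y^2\le1+e<4$. Let $\PP_j$ have density $Y_j$ with respect to $\PP$. By Girsanov's theorem for point processes \cite[Ch.~III]{Jacod:2003}, hits on $j$ have intensity zero under $\PP_j$, and all other intensities are unchanged.

We now work under $\PP_j$. Before $\zeta_i$, classes are opened in $B$ at rate at least $\frac{N}{2M}(\int_BL_0-C\bar e_t)$. If $\zeta_i$ has not occurred by the middle of the window, this rate has integrated to at least $cN(\log t_i)^{1/8}$. The integrated rate up to the birth of the $N$th candidate has mean at most $N$. By Markov's inequality, with probability $1-o(1)$, either $\zeta_i$ occurs or candidate $j$ is born in the first half of the window.

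From its birth, couple candidate $j$ with a free class that has the same first point, using common jumps at the minimum of the two intensities. These intensities are $mL_{m,\theta}g_t\mathbf 1_{Z_t}$ and $mL_{m,\theta}$. By (\ref{eq:bulk}), (\ref{eq:local}) and (\ref{eq:young}), the probability that the two classes separate while $j$ is followed is at most
\begin{equation*}
C\,\EE_j\int_{t_i}^{\zeta_i}\big(m_i^*t^{\epsilon/2}\bar e_t+(\log t)^{-1/2}\big)dt\le Cm_i^*t_i^{-\epsilon/2}+C(\log t_i)^{-3/8}=o(1).
\end{equation*}
The free class reaches size $m_i^*$ in mean time at most $1+\log m_i^*=o((\log t_i)^{1/8})$. Step 2 now gives $\PP_j(S_i)\ge p_0-o(1)$. Averaging over $j$, for large $i$,
\begin{equation*}
p_0/2\le\EE[Y\mathbf 1_{S_i}]\le2\,\PP(S_i)^{1/2},
\end{equation*}
which is (\ref{eq:window}).

\medskip\noindent\emph{Step 4: infinitely many seeds.} By (\ref{eq:window}) and the strong law for bounded martingale differences, the set of $i$ for which $S_i$ occurs has positive lower density almost surely. Suppose that $\tau=\infty$ and only finitely many windows have seeds. Since $t_i\sim i(\log i)^{1/8}$, the process $\log(1+X)$ then gains at least $c(\log i)^{1/8}/i$ in window $i$, for a set of $i$ of positive lower density. Partial summation gives $\log(1+X_{t_i})\ge c(\log i)^{9/8}$ for large $i$, which contradicts $X_t\le t$. So on $\{\tau=\infty\}$ there are seeds at arbitrarily late times.

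\medskip\noindent\emph{Step 5: a seed survives.} Consider the first seed of a late window, at time $s<\tau$, and define $\tau'$ as in Lemma \ref{lem:persist}. For $s\le t<\tau\wedge\tau'$ we have $m\ge\frac14\log^3t$. Write $z=|y|^2/(2\sigma^2)$.

If $z\le8\log t$, then $|y|^4/m$ is bounded. Expanding the logarithm in (\ref{eq:L}) gives
\begin{equation*}
L_{m,\theta}(y)\le C\exp\Big(-\frac{|y-\mu|^2}{2(1+5\eta)\sigma^2}\Big)\le Ce^{-(1-5\eta)z}.
\end{equation*}
Hence $(1+|y|^4)L_{m,\theta}/Q_t\le Ct^{40\eta}\log^2t\le t^{\epsilon/2}$ in this region.

If $z>8\log t$, then $y\notin Z_t$, and (\ref{eq:L}) gives
\begin{equation*}
(1+|y|^4)L_{m,\theta}/L_0\le Cz^{(\nu_0+5)/2}(1+z/m)^{-m/2}.
\end{equation*}
The right side decreases in $z$ when $m$ and $z$ are large, and it equals $t^{-4+o(1)}$ at $z=8\log t$.

Combining the two regions, $\beta_t\le t^{\epsilon/2}\bar e_t+t^{-3}(R_t+1)$. By (\ref{eq:local}) and integration by parts, $\int_s^\tau t^{-3}R_t\,dt\le2\int_s^\tau t^{-2}dX_t\le6/s$. Thus $\int_s^{\tau\wedge\tau'}\beta_t\,dt=O(s^{-\epsilon/2})$, and Lemma \ref{lem:persist} applies.

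If $\tau=\tau'=\infty$, then $m/n(t)$ is bounded below, $|\mu|<1$ and $\Sigma\succeq(1+\eta)\sigma^2I$. In that case (\ref{eq:Llower}) gives $\mE((1+\eta/2)\sigma^2)$. The event $\{\tau<\infty\}\cup\mE((1+\eta/2)\sigma^2)$ therefore has conditional probability at least $1/2$ at time $s$. By Step 4 and the zero--one law it holds almost surely. Taking the union over $M$ completes the proof.
\end{proof}

\section{Appendix D}
Seeds are easier to find in Model K.

\begin{lem} \label{lem:seed}
In Model K, let $p$ be positive and continuous. Fix $\mu^\circ\in\RR^d$, $\delta>0$ and any sufficiently large integer $m^*$. Consider the event that, for some $C$, $g_t(y)\le e^{C(1+|y|)}$ for all $y$ and all large $t$. Almost surely on this event, infinitely many classes reach size $m^*$ with $|\mu-\mu^\circ|<\delta$.
\end{lem}
\begin{proof}
Since $Q_t\le1+1/\lambda$, the function $g_t$ is bounded below on compact sets. Lemma \ref{lem:yule} then gives $k_t\to\infty$. Let $\tau$ be the first time after $M$ at which $g_t\le e^{M(1+|y|)}$ fails, and let $B^\circ$ be the ball of radius $\delta/2$ about $\mu^\circ$. Before $\tau$, a fraction at least $c$ of the intensity of new classes lies in $B^\circ$. A class with fewer than $m^*$ points, all in $B^\circ$, receives points in $B^\circ$ at rate at least $c$ and other points at rate at most $C$. Hence, given the history at any time after $M$, there is a probability bounded below that either $\tau<\infty$ or the next class has its first $m^*$ points in $B^\circ$. Such a class has $|\mu-\mu^\circ|<\delta$ at size $m^*$. By the zero--one law, almost surely on $\{\tau=\infty\}$ such a class is born after any given time. Take the union over $M$.
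\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} in case (K)]
Let $G^*$ be supported in $\{|\mu|\le\varrho\}$, and choose $|\mu^\circ|>\varrho+1$. Let $\tau$ be the first time $t\ge M$ at which one of
\begin{equation*}
Q_t\ge e^{-|y|^2/2-M(1+|y|)}\ \text{ on }\RR^d,\qquad\int_M^tu^\epsilon\bar e_u\,du\le1
\end{equation*}
fails. By Lemma \ref{lem:start}, almost surely on $\mA$ some $M$ has $\tau=\infty$. Before $\tau$ we have $g_t\le e^{C(1+|y|)}$. On $\{\tau=\infty\}$, Lemma \ref{lem:seed} therefore gives classes of size $m^*$ with $|\mu-\mu^\circ|<1/2$ at arbitrarily late times.

While $|\mu-\mu^\circ|<1$ and $m\ge m^*/2$, we have $L_{m,\theta}\le\exp(-|y|^2/2+|y|^2/m^*+C|y|)$. Take $m^*\ge64/\epsilon$ and split the integral for $\beta_t$ at $|y|^2=16\log t$. This gives $\beta_t\le t^{\epsilon/2}\bar e_t+t^{-3}$ for large $t<\tau$. For $m^*$ large, Lemma \ref{lem:persist} and the zero--one law show that, almost surely on $\{\tau=\infty\}$, some class eventually has $|\mu-\mu^\circ|<1$ and $m/n(t)$ bounded below. Since $Q_t\to p$ in $L^1$ along a sequence of times, $p(y)\ge c\exp(-(|y-\mu^\circ|+1)^2/2)$. Along the ray through $\mu^\circ$, this contradicts the bound $p(y)\le\exp(-(|y|-\varrho)^2/2)$ for $|y|\ge\varrho$.
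\end{proof}

\section{Appendix E}
In this appendix and the next, $d=1$, $p=\mN(\cdot|0,1)$ and $\av f=\int fp\,dy$. Let $\mG$ be the set of probability measures $G$ with $\int e^{\mu^2/4}dG\le e^{\mu_0^2/4}+2$. For $G\in\mG$ define
\begin{gather*}
x(y)=\int e^{\mu y-\mu^2/2}dG(\mu),\qquad\bar x=\max(x,1),\qquad b=\int\mu\,dG,\qquad v=\int\mu^2dG,\\
F=\kappa^2=-\av{\log x},\qquad\Phi(\mu)=\av{e^{\mu y-\mu^2/2}/x},\qquad\mI=\int\big[(\Phi-1)^2+(\Phi')^2\big]dG .
\end{gather*}
Thus $px$ is the Gaussian mixture with mixing measure $G$, $F=D(p\parallel px)$, and $\int\Phi\,dG=1$. The function $\Phi-1$ is Lindsay's gradient function \cite{Lindsay:1983}, and $\mI$ is the rate at which $F$ decreases along the Wasserstein--Fisher--Rao flow of \cite{Yan:2024}. Constants here are uniform over $\mG$.

Jensen's inequality gives
\begin{equation} \label{eq:jensen}
1/x\le e^{v/2-by}\le e^{C(1+|y|)},\qquad F\le v/2 .
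\end{equation}
We have $x-1-\log x\ge(x-1)^2/(2\bar x)$, and $\av{\bar xe^{A|y|}}$ is bounded for each fixed $A$. With the Cauchy--Schwarz and H\"older inequalities and (\ref{eq:jensen}), these facts give
\begin{equation} \label{eq:chi}
\av{(x-1)^2/\bar x}\le2\kappa^2,\qquad\av{|x-1|e^{A|y|}}=O(\kappa),\qquad\av{(x-1)^2e^{A|y|}/x}=O(\kappa^{7/4}).
\end{equation}
In particular $\av{\bar x(y^2-1)^2}=2+O(\kappa)$, and so
\begin{equation} \label{eq:v}
v=\av{(x-1)(y^2-1)}\le2\kappa(1+C\kappa).
\end{equation}

\begin{lem} \label{lem:loj}
There is a nondecreasing function $\psi$, positive on $(0,\infty)$ and equal to $8F^{3/2}(1-C/\log^2F)$ for small $F$, such that $\mI\ge\psi(F)$ for all $G\in\mG$ with $|b|\le F$.
\end{lem}
\begin{proof}
Put $\ell=\log x$ and $J=\av{(\ell')^2}$. Gaussian integration by parts gives
\begin{equation} \label{eq:stein}
\int\mu\Phi'(\mu)\,dG=\av{y\ell'-\ell''-(\ell')^2}=-J,\qquad\text{so}\qquad J^2\le v\,\mI .
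\end{equation}
This identity appears in \cite{Xu:2024}.

Suppose that $\mI\to0$ along a sequence in $\mG$. Pass to a weakly convergent subsequence, along which $v$ converges and $x,x'$ converge pointwise. By (\ref{eq:stein}) and Fatou's lemma, the limit has $x'=0$, so it is the point mass at $0$. Then $F\le v/2\to0$. Hence $\mI$ is bounded away from zero when $F$ is. It remains to treat small $\kappa>0$, and we may assume $\mI\le8\kappa^3$.

Put $R=\log^{1/4}(1/\kappa)$ and $\xi=\log^{-2}(1/\kappa)$. Split $x=x_0+x_1$ into the contributions of $|\mu|\le R$ and $|\mu|>R$. By (\ref{eq:chi}), $e^2\int(\cosh2\mu-1)dG=\av{(x-1)\cosh2y}=O(\kappa)$. Hence
\begin{equation} \label{eq:far}
\int_{|\mu|>R}e^{|\mu|}dG=O(\kappa e^{-R})=O(\kappa\xi^4).
\end{equation}
For $|\mu|\le R$, Taylor's formula bounds the $L^4(p)$ norm of $e^{\mu y-\mu^2/2}-1-\mu y$ by $Ce^{CR^2}\mu^2$. With (\ref{eq:v}), (\ref{eq:far}) and $|b|\le\kappa^2$, this gives $\av{(x_0-1)^4}\le\kappa^{4-o(1)}$.

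Next, (\ref{eq:jensen}) gives $(1/x-1)_+\le C\kappa e^{|y|}$. By (\ref{eq:far}), the Cauchy--Schwarz inequality and $\mI\le8\kappa^3$,
\begin{equation*}
\av{x_1(1-1/x)_+}\le\int_{|\mu|>R}(1-\Phi)\,dG+O(\kappa^2\xi^4)=O(\kappa^2\xi^2).
\end{equation*}
On $\{x>1+\xi\}$ we have $1-1/x\ge\xi/2$. On the same set, one of $x_1$ and $x_0-1$ is at least $(x-1)/2$, so $x-1\le2x_1+16(x_0-1)^4/\xi^3$. Therefore $\av{(x-1)\mathbf 1\{x>1+\xi\}}=O(\kappa^2\xi)$. On the complement, $x-1-\ell\le(1+\xi)\ell^2/2$. Thus
\begin{equation*}
\kappa^2=\av{x-1-\ell}\le\tfrac12(1+\xi)\av{\ell^2}+O(\kappa^2\xi).
\end{equation*}
Expanding $\ell$ in Hermite polynomials gives $\av{\ell^2}\le\av\ell^2+\frac12\av{\ell'}^2+\frac12J$. Here $\av\ell=-\kappa^2$ and
\begin{equation*}
|\av{\ell'}|=\Big|b+\int\mu(\Phi-1)\,dG\Big|\le\kappa^2+\sqrt{v\mI}=O(\kappa^2).
\end{equation*}
Hence $J\ge4\kappa^2(1-C\xi)$. By (\ref{eq:stein}) and (\ref{eq:v}), $\mI\ge8\kappa^3(1-C\xi)$.
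\end{proof}

\section{Appendix F}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
We apply the notation of Appendix E to $G_n=\sum_h(m_h/n)\delta_{\mu_h}$.

\medskip\noindent\emph{Step 1: preliminary bounds.} Each $\mu_h$ is a weighted average of $\mu_0$ and the members of class $h$. By convexity, $\int e^{\mu^2/4}dG_n\le e^{\mu_0^2/4}+n^{-1}\sum_{i\le n}e^{y_i^2/4}$. The last term tends to $\sqrt2$, so $G_n\in\mG$ eventually. Then $\max_h|\mu_h|=O(\sqrt{\log n})$, and $|\Phi|+|\Phi'|\le n^{o(1)}$ at all $\mu_h$.

Since $\tilde L_n\ge px/\sqrt2$, (\ref{eq:jensen}) gives $g_n\le e^{C(1+|y|)}$. Thus $\int g_nL_0$ is bounded, and Lemma \ref{lem:yule} gives $k_n\le(\log n)^C$ eventually. From $nb=\sum_iy_i+c_0\sum_h(\mu_0-\mu_h)$ we get $|b|\le n^{-1/2+o(1)}$. For each fixed $A$,
\begin{equation} \label{eq:approx}
\int|L_h-p(\cdot-\mu_h)|\,e^{A|y|}dy\le\frac{Ce^{A|\mu_h|}}{m_h},\qquad
\int\big(|\tilde L_n-px|+|Q_n-px|\big)e^{A|y|}dy\le n^{-1+o(1)} .
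\end{equation}
The next observation and its label $h\le k_n$ have joint density $(m_h/n)L_hg_n$. Since $px|g_n-1/x|=g_n|Q_n-px|$, we may replace this density by $(m_h/n)p(y-\mu_h)/x(y)$. The total error, integrated against $e^{A|y|}$, is at most $n^{-1+o(1)}$.

\medskip\noindent\emph{Step 2: the upper bound.} Suppose that $y$ joins a class with size $m$ and mean $\mu$, and put $u=(y-\mu)/(c_0+m+1)$. The term of this class in $nx(z)$ is multiplied by $(1+1/m)e^{u(z-\mu)-u^2/2}$. By concavity of the logarithm, $\av{\log(nx)}$ increases by at least
\begin{align*}
\omega_n&=\frac mn\Big[\Phi(\mu)\big(\log(1+1/m)-u^2/2\big)+\Phi'(\mu)u\Big]\\
&=\frac1n\Big[\Phi(\mu)+\Phi'(\mu)(y-\mu)+O\big(n^{o(1)}(1+y^2)/m\big)\Big].
\end{align*}
A new class can only increase $nx$, and in that case we put $\omega_n=0$. Thus $F_{n+1}-F_n\le1/n-\omega_n$.

By Step 1, $\omega_n$ has conditional mean $(1+\mI_n)/n+O(n^{-2+o(1)})$ and conditional second moment at most $n^{-2+o(1)}$. By martingale convergence, $\sum_nn^{1/3}(1/n-\omega_n+\mI_nT_n)$ converges. The same series without the factor $n^{1/3}$ therefore has tails $O(n^{-1/3})$. Consequently there is a random function $\rho_t=O(e^{-t/3})$ such that
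\begin{equation} \label{eq:descent}
F_t+\rho_t+\int_0^t\mI_u\,du\quad\text{is eventually nonincreasing.}
\end{equation}
Lemma \ref{lem:loj} gives $\mI_t\ge\psi(F_t)-O(e^{-t/3})$, since this inequality is trivial when $F_t<|b_t|$. By (\ref{eq:descent}), $F_t$ converges and $\mI_t$ is integrable, so $F_t\to0$.

Let $\bar F=F+\rho+e^{-t/4}$. For large $t$ it is nonincreasing and at least $F$. Because $\psi'(0+)=0$, we have $\psi(\bar F)-\psi(F)=o(e^{-t/4})$, so $\bar F'\le-\psi(\bar F)$ almost everywhere. The nondecreasing function $w=\bar F^{-1/2}$ then satisfies $w'\ge4-C/\log^2w$, and hence $w_t\ge4t-Ct/\log^2t$. With (\ref{eq:v}),
\begin{equation} \label{eq:upper}
\kappa_t\le\frac1{4t}+\frac C{t\log^2t},\qquad v_t\le\frac1{2t}+\frac C{t\log^2t}.
\end{equation}

The same computation applies to $nv=\sum_hm_h\mu_h^2$. Its increment is $\mu^2+2\mu(y-\mu)+O(n^{o(1)}(1+y^2)/m)$, or $O(1+y^2)$ for a new class. By (\ref{eq:stein}), up to an accumulated error $O(e^{-t/3})$, the drift of $v$ is $\int\mu^2(\Phi-1)dG-2J$. By (\ref{eq:jensen}), $\Phi(\mu)\le e^{v/2-b\mu+b^2/2}$, so this drift is at most $C/t^2$. Hence, for large $t$,
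\begin{equation} \label{eq:slow}
v_{t'}\le v_t+C(t'-t)/t^2+O(e^{-t/3})\qquad(t'\ge t).
\end{equation}

\medskip\noindent\emph{Step 3: the lower bound.} We follow a single class. Let $\tau$ be the first time after $M$ at which one of the following fails:
\begin{equation*}
G_t\in\mG,\qquad\kappa_t\le1/t,\qquad v_t\le0.55/t,\qquad n(t)\le e^{2t},\qquad|b_t|+k_t/n(t)\le e^{-0.4t}.
\end{equation*}
Almost surely some $M$ has $\tau=\infty$. Before $\tau$, the estimates below hold with deterministic constants.

Let $V(\mu)=\int(e^{\mu\mu'}-1)\,dG_t(\mu')=\av{e^{\mu y-\mu^2/2}(x-1)}$. This function is convex, with $V(0)=0$, $V'(0)=b$ and $V''(0)=v$. By (\ref{eq:chi}), $|V'''|\le C/t$ on $[-1,1]$. The identity $1/x=2-x+(x-1)^2/x$ and (\ref{eq:chi}) give, on $[-1,1]$,
\begin{equation*}
\Phi=1-V+O(t^{-7/4}),\qquad\Phi'=-V'+O(t^{-7/4}).
\end{equation*}
For a class with size $m$ and mean $\mu\in[-1,1]$, put
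\begin{equation*}
a_t=\int_0^1V''(u\mu)\,du=v_t+O(|\mu|/t).
\end{equation*}
Then $a_t\ge0$, $V'(\mu)=b+a_t\mu$ and $V(\mu)\le\mu V'(\mu)$. By (\ref{eq:intensity}) and (\ref{eq:approx}), the drift of $\mu$ is $-a_t\mu+O(1/m+t^{-7/4})$. The drift of $\log m-t$ is at least $-a_t\mu^2-O(1/m+t^{-7/4})$. Both predictable quadratic variations grow at rate $O(1/m)$.

Fix $\delta\in(0,1/10]$ so small that $a_t\le0.6/t$ whenever $|\mu|\le4\delta$. By Lemma \ref{lem:seed}, at arbitrarily late times $s$ some class reaches size $m^*$ with $\mu\in(\delta,2\delta)$. Follow it until $|\mu|>4\delta$, or $m<\frac12m^*e^{t-s}$, or $t=\tau$. Put $\Gamma_t=\exp\int_s^ta_u\,du$, so that $1\le\Gamma_t\le(t/s)^{0.6}$. The process $\Gamma_t\mu$ has total drift $O(1/m^*+s^{-3/4})$ and total predictable quadratic variation $O(1/m^*)$.

Take $m^*$ and $s$ large. By Doob's inequality, with conditional probability at least $1/2$, the stopped process $\Gamma_t\mu$ stays in $(\delta/2,3\delta)$ and the martingale part of $\log m$ stays above $-1/10$. On this event $|\mu|<3\delta$ and
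\begin{equation*}
\int a_t\mu^2dt\le9\delta^2\int a_t\Gamma_t^{-2}dt\le\tfrac92\delta^2<\tfrac1{10},
\end{equation*}
so the class is not stopped before $\tau$. By the zero--one law and a union over $M$, almost surely some class has $m/n(t)$ bounded below and $\mu\ge\delta/(2\Gamma_t)$ for all large $t$.

For this class, $\mu^2\le v_t\,n(t)/m=O(1/t)$. It follows that $\Gamma_t\ge c\sqrt t$ and $a_t=v_t+O(t^{-3/2})$. Hence
\begin{equation} \label{eq:lowerint}
\int_s^tv_u\,du\ge\tfrac12\log t-O(1).
\end{equation}

\medskip\noindent\emph{Step 4: the limits.} By (\ref{eq:upper}), the positive part of $v_t-1/(2t)$ is integrable at infinity. By (\ref{eq:lowerint}), so is its negative part. Suppose that $tv_t\le1/2-\gamma$ for some $\gamma>0$ and arbitrarily large $t$. Then (\ref{eq:slow}) gives $t'v_{t'}\le1/2-\gamma/2$ throughout $[t,(1+c\gamma)t]$, which contradicts this integrability. So $tv_t\to1/2$. Now (\ref{eq:v}) and (\ref{eq:upper}) give $t^2F_t\to1/16$.

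Put $f=t(x-1)-\frac14\bar x(y^2-1)$. By (\ref{eq:chi}),
\begin{equation*}
\av{f^2/\bar x}\le2t^2F_t-\tfrac12tv_t+\tfrac1{16}\av{\bar x(y^2-1)^2}\longrightarrow\tfrac18-\tfrac14+\tfrac18=0 .
\end{equation*}
Since $\av{\bar x}\le2$ and $\av{(\bar x-1)|y^2-1|}\to0$, we obtain $t(x-1)\to\frac14(y^2-1)$ in $L^1(p)$.

By (\ref{eq:approx}), replacing $px$ by $\tilde L_n$ costs at most $n^{-1+o(1)}$ in $L^1$. The same holds for the divergence, because both densities are at least $pe^{-C(1+|y|)}$. Finally, $t=\log n+O(1)$ and $\frac14\av{|y^2-1|}=p(1)=(2\pi e)^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ascolani:2026}
F.~Ascolani, \emph{Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures}, arXiv:2606.29109, 2026.

\bibitem{Athreya:1968}
K.~B. Athreya and S.~Karlin, \emph{Embedding of urn schemes into continuous time Markov branching processes and related limit theorems}, Annals of Mathematical Statistics \textbf{39} (1968), 1801--1817.

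\bibitem{Barron:1999}
A.~R. Barron, \emph{Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems}, Bayesian Statistics 6, Oxford University Press, 1999, pp.~27--52.

\bibitem{Dwivedi:2020}
R.~Dwivedi, N.~Ho, K.~Khamaru, M.~J. Wainwright, M.~I. Jordan, and B.~Yu, \emph{Singularity, misspecification and the convergence rate of EM}, Annals of Statistics \textbf{48} (2020), 3161--3182.

\bibitem{Jacod:2003}
J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{Lin:2013}
D.~Lin, \emph{Online learning of nonparametric mixture models via sequential variational approximation}, Advances in Neural Information Processing Systems 26, 2013.

\bibitem{Lindsay:1983}
B.~G. Lindsay, \emph{The geometry of mixture likelihoods: a general theory}, Annals of Statistics \textbf{11} (1983), 86--94.

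\bibitem{Liu:1996}
J.~S. Liu, \emph{Nonparametric hierarchical Bayes via sequential imputations}, Annals of Statistics \textbf{24} (1996), 911--930.

\bibitem{Martin:2009}
R.~Martin and S.~T. Tokdar, \emph{Asymptotic properties of predictive recursion: robustness and rate of convergence}, Electronic Journal of Statistics \textbf{3} (2009), 1455--1472.

\bibitem{Miller:2013}
J.~W. Miller and M.~T. Harrison, \emph{A simple example of Dirichlet process mixture inconsistency for the number of components}, Advances in Neural Information Processing Systems 26, 2013.

\bibitem{Neal:2000}
R.~M. Neal, \emph{Markov chain sampling methods for Dirichlet process mixture models}, Journal of Computational and Graphical Statistics \textbf{9} (2000), 249--265.

\bibitem{Pemantle:1990}
R.~Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Annals of Probability \textbf{18} (1990), 698--712.

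\bibitem{TF:2015}
T.~Tsiligkaridis and K.~W. Forsythe, \emph{Adaptive low-complexity sequential inference for Dirichlet process mixture models}, Advances in Neural Information Processing Systems 28, 2015; arXiv:1409.8185.

\bibitem{Wang:2011}
L.~Wang and D.~B. Dunson, \emph{Fast Bayesian inference in Dirichlet process mixture models}, Journal of Computational and Graphical Statistics \textbf{20} (2011), 196--216.

\bibitem{Xu:2024}
W.~Xu, M.~Fazel, and S.~S. Du, \emph{Toward global convergence of gradient EM for over-parameterized Gaussian mixture models}, arXiv:2407.00490, 2024.

\bibitem{Yan:2024}
Y.~Yan, K.~Wang, and P.~Rigollet, \emph{Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow}, Annals of Statistics \textbf{52} (2024).

\bibitem{Zhou:2025}
M.~Zhou, W.~Xu, M.~Fazel, and S.~S. Du, \emph{Global convergence of gradient EM for over-parameterized Gaussian mixtures}, arXiv:2506.06584, 2025.

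\end{thebibliography}
\end{document}
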